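\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title[Updating the inverses of BEM matrices]{Updating the inverses of BEM matrices in logarithmic time: the simple-layer operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F05; Secondary 65N38, 65F55, 65Y20}

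\begin{abstract}
Let $\m V$ be the Galerkin matrix of the Laplace simple-layer operator in three dimensions, discretized with piecewise constants on a regular, possibly strongly graded mesh of $N$ triangles in the unit cube. Shape-regular triangulations of a Lipschitz polyhedral surface and all their subsets are admitted. We construct an approximation to $\m V^{-1}$, with relative error $\eps$ in the energy norm, that can be maintained while the mesh changes. Inserting or deleting a triangle of diameter $h$, or reading off its coefficient in the current approximate solution, takes $O(\log(2/h)\log^p(2/\eps))$ operations in the worst case, with an absolute exponent $p$. We count operations in exact arithmetic, with matrix entries and special functions at unit cost, and make no assumption on numerical ranks. The admissible blocks of the approximation have rank $O(\log^6(2/\eps))$, independently of $N$. If the smallest diameter is bounded below by a fixed power of $1/N$, it follows that the inverse Cholesky factor of $\m V$ can be applied approximately in almost linear time for every ordering of the unknowns.
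\end{abstract}

\maketitle

\section{Introduction}

In the boundary element method (BEM), every unknown interacts with every other one. For the stiffness matrix $\m V$ of the simple-layer operator, this difficulty is overcome by multipole expansions, \cite{GR97}, panel clustering, \cite{HN89}, and $\mathcal H$-matrices, \cite{Hac99}. Compressed inverses and factorizations are computed by the $\mathcal H$-matrix arithmetic, \cite{Hac99,Beb05}, and by skeletonization, \cite{MR05,HY16,MHDY17,SGOR23}; see \cite{MO25} for a survey. Faustmann, Melenk, and Praetorius \cite{FMP16} proved that such compressed inverses exist: on a quasiuniform surface mesh with $N$ elements, the admissible blocks of $\m V^{-1}$ can be approximated to accuracy $\eps$ with rank $O(\log^4(N/\eps))$. Related existence results cover the hypersingular operator, \cite{FMP17}, and finite element matrices on graded meshes, \cite{AFM21}.

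The compressed form of $\m V$ has a second property besides being small. It is assembled from local pieces, so that changing a few elements changes little of the stored data. This matters in adaptive refinement, in shape design, and whenever a surface is modified step by step in response to the current solution. It is much less clear that $\m V^{-1}$ has a representation with this property. Removing a single element changes, in general, every entry of the inverse, and with it every block of an $\mathcal H$-matrix approximation.

In the present paper we prove that such a representation exists, and we give an algorithm that computes and maintains it. Suppose that the element diameters are bounded below by a power of $1/N$ and that the accuracy is fixed. Then an element can be inserted or deleted, and a coefficient of the new solution can be read off, in $O(\log N)$ operations. The cost grows polylogarithmically in $1/\eps$. These are worst-case bounds, and the error does not grow with the number of updates. The same construction gives block ranks that are independent of the mesh, and it gives fast substitution with the Cholesky factor for arbitrary orderings.

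The updating problem has been studied in several forms. Updates of $\mathcal H$-matrices under adaptive refinement are treated in \cite{Djo06}. Methods based on the Sherman--Morrison--Woodbury formula, \cite{GGMR09,ZG18,ZGV21}, reuse a solver for a reference geometry. They require solves with that solver, and they become more expensive as changes accumulate. Closest to our result is the work of Minden, Damle, Ho, and Ying \cite{MDHY16}, continued in \cite{RD20}. They observed that a factorization built from the leaves of a tree towards its root has to be recomputed only near the ancestors of a modified leaf. They deduced a polylogarithmic update cost under assumptions on the ranks that occur. For surfaces, this approach requires the rank estimates for the hierarchical interpolative factorization, which are stated as conjectures in \cite[Sec.~4.5]{HY16}. We use their observation, but apply it to a different representation, whose size and accuracy we can bound. We are not aware of an earlier unconditional bound, sublinear in $N$, for updates and queries on surfaces in three dimensions.

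Our construction switches on the range of the kernel one length scale at a time, by the multilevel form of Ewald's splitting, \cite{Ewa21,JG25}. Two estimates make this work. First, at every stage the Galerkin matrix of the screened kernel has an exponentially decaying inverse, uniformly in the mesh. We obtain this by the conjugation method of Combes and Thomas \cite{CT73}. The passage to the next scale is therefore a local computation. Second, the errors of these computations can be written as backward errors that are almost orthogonal across the scales, by an inequality of the type used for multilevel preconditioners, \cite{BPX90}. Hence neither the condition number nor the number of levels enters the accuracy. We also use partition of unity spaces, \cite{MB96}, and sparse approximate inverses, \cite{GH97}. Elimination scale by scale with localized matrices appears in a different form in \cite{GBD98} and, with a complete analysis for differential operators, in \cite{Owh17}. From \cite[Sec.~5]{FMP16} we take the point of view that principal submatrices of $\m V$ are screen problems, to be estimated uniformly in the screen.

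We concentrate on the lowest-order discretization and on the dependence of the cost on the mesh. The constants and the power of $\log(1/\eps)$ in our bounds are large. We do not analyze rounding errors, and we make no claim about practical running times.

Section~\ref{sec:main} states the results. Section~\ref{sec:split} contains the analytical core, namely the estimates for the multilevel splitting. The approximate inverse is constructed and analyzed in Section~\ref{sec:inverse}, and the Cholesky decomposition is treated in Section~\ref{sec:chol}. Section~\ref{sec:ext} carries the updating theorem over to the Lam\'e system and, under a discrete stability assumption, to the Helmholtz equation with fixed wave number.

\section{Main Result}\label{sec:main}

A \emph{mesh} is a finite set $\T$ of closed, nondegenerate triangles in $(0,1)^3$. We write $N$ for their number and $\Gamma$ for their union. A triangle $T$ has diameter $h_T$, area $|T|$, and barycenter $z_T$, and $\mu_T$ is its surface measure divided by $|T|$.

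\begin{definition}[$\gamma$-regular meshes]\label{def:mesh}
Let $\gamma\ge1$. A mesh is \emph{$\gamma$-regular} if $h_T^2\le\gamma|T|$ for all $T\in\T$, and if all distinct $T,T'\in\T$ satisfy
\begin{equation}\label{eq:mesh}
h_T\le\gamma\dist(z_T,T'),\qquad h_T\le\gamma\big(h_{T'}+\dist(T,T')\big).
\end{equation}
\end{definition}

\begin{remark}\label{rem:mesh}
A conforming triangulation of the boundary of a Lipschitz polyhedron is $\gamma$-regular, with $\gamma$ depending only on the polyhedron and the smallest angle. Indeed, touching elements have comparable diameters, and short distances along the surface are comparable to Euclidean ones. No global quasiuniformity is needed. Every subset of a $\gamma$-regular mesh is $\gamma$-regular. One can therefore pass from any $\gamma$-regular mesh to any other, without leaving the class, by first deleting and then inserting the elements in which they differ.
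\end{remark}

With $G(x)=1/(4\pi|x|)$, the Galerkin matrix of the simple-layer operator is
\[
\m V_{TT'}=\iint G(x-y)\,d\mu_{T'}(y)\,d\mu_T(x),\qquad T,T'\in\T.
\]
It is symmetric and positive definite. The piecewise constant basis functions are normalized to have integral one. Passing to characteristic functions is a diagonal scaling, which affects none of the theorems below. We write $\|\m c\|_{\m V}^2=\m c^T\m V\m c$, and inequalities between symmetric matrices refer to their quadratic forms. The constants hidden in $\lesssim$ and $\simeq$ depend only on $\gamma$.

An \emph{operation} is a memory access, a comparison, an exact arithmetic operation, an evaluation of the square root, the exponential, or the error function, or an evaluation of one entry of $\m V$. Entries of $\m V$ will be needed only for nearby elements of comparable size, and only up to a relative error that is a power of $\eps$. For the usual quadrature rules we refer to \cite[Ch.~5]{SS11}.

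\subsection{Updating of $\m V^{-1}$}

The following theorem is our main result.

\begin{theorem}\label{th:dynamic}
Fix $\gamma\ge1$ and $\eps\in(0,1)$. To every $\gamma$-regular mesh $\T$ one can assign a symmetric matrix $\m W=\m W(\T)$ with
\begin{equation}\label{eq:accuracy}
(1-\eps)\m V^{-1}\le\m W\le(1+\eps)\m V^{-1}
\end{equation}
such that the following holds. There is a deterministic data structure that represents $\T$, $\m W(\T)$, and a vector $\m f\in\R^\T$, starting from the empty mesh, and that serves these requests:
\begin{enumerate}
\item insert a triangle $T$ with a value $\m f_T$, provided that the mesh remains $\gamma$-regular; delete an element $T$; or change $\m f_T$;
\item return $(\m W\m f)_T$ for a given $T\in\T$;
\item return $\m W_{TT'}$ for given $T,T'\in\T$ with $h_T\le h_{T'}$;
\item return $\m f^T\m W\m f$.
\end{enumerate}
Request (iv) takes a bounded number of operations. Each of the others takes at most
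\begin{equation}\label{eq:cost}
C_{\rm upd}\,\log(2/h_T)\,\log^p(2/\eps)
\end{equation}
operations. The exponent $p$ is an absolute constant, and $C_{\rm upd}$ depends only on $\gamma$.
\end{theorem}

\begin{remark}
By \eqref{eq:accuracy}, the vector $\m W\m f$ approximates the Galerkin solution:
\[
\|\m W\m f-\m V^{-1}\m f\|_{\m V}\le\eps\|\m V^{-1}\m f\|_{\m V}.
\]
The matrix $\m W$ depends on the current mesh and not on its history. The requests may therefore be arbitrary in number, and each may depend on the answers to the earlier ones.
\end{remark}

\begin{remark}
The bound \eqref{eq:cost} involves neither $N$ nor the sizes of the other elements. For $\m f=(1,\dots,1)^T$, request (iv) maintains the discrete capacity of $\Gamma$ up to a factor $1\pm\eps$. For fixed Dirichlet data, Galerkin orthogonality shows that the increase of $\m f^T\m V^{-1}\m f$ under a refinement equals the decrease of the squared energy error. The effect of a local refinement can thus be computed, up to $2\eps$ times the energy, by carrying it out and undoing it.
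\end{remark}

The matrix $\m W$ is also an $\mathcal H$-matrix. As in \cite{FMP16}, two sets $\tau,\sigma\subset\T$ are called \emph{$\eta$-admissible} if their elements lie in cubes $B_\tau$, $B_\sigma$ with
\[
\min\{\diam B_\tau,\diam B_\sigma\}\le\eta\dist(B_\tau,B_\sigma).
\]

\begin{theorem}\label{th:rank}
Let $\T$ be $\gamma$-regular, and let $\m W$ be the matrix of Theorem~\ref{th:dynamic}.
\begin{enumerate}
\item Every $\eta$-admissible pair satisfies $\operatorname{rank}\m W|_{\tau\times\sigma}\le C(1+\eta)^3\log^6(2/\eps)$.
\item Let $\Gamma$ be connected with $\diam\Gamma\ge1/\gamma$. Then the storage, the cost of applying $\m W$ to a vector, and the cost of building the data structure are bounded by $CN\log^p(2/\eps)$. The last of these excludes an initial sorting of the elements, which takes $C\sum_T\log(2/h_T)$ operations.
\end{enumerate}
The constant $C$ depends only on $\gamma$.
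\end{theorem}

\begin{remark}
In particular, a fixed block rank suffices for a spectrally equivalent preconditioner on all $\gamma$-regular meshes. The rank bound of \cite{FMP16} grows with $N$. On a fixed quasiuniform mesh, however, it has the better dependence on $\eps$.
\end{remark}

\subsection{Cholesky decomposition of $\m V$ for arbitrary orderings}

The $\mathcal H$-Cholesky approximation of \cite{FMP16} requires that the unknowns be numbered along a cluster tree. If one asks for fast substitution without prescribing the block format, no condition on the numbering is needed.

\begin{theorem}\label{th:chol}
Let the elements of a $\gamma$-regular mesh be numbered in any order, let $\m V=\m C\m C^T$ be the Cholesky decomposition, and let $\eps\in(0,1)$. Then there is a lower triangular matrix $\m X$ with $\|\m X\m C-\m I\|_2\le\eps$ such that $\m X$ and $\m X^T$ can be applied to a vector in
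\[
C\,N\log(2/h_{\min})\log^p(2N/\eps)
\]
operations, all precomputations included. Here $h_{\min}=\min_Th_T$, and $C$ depends only on $\gamma$.
\end{theorem}

\section{Multilevel splitting with screened kernels}\label{sec:split}

From now on, $\T$ is $\gamma$-regular. For $\ell\in\mathbb N_0$ put
\[
H_\ell=4^{-\ell},\qquad s_\ell=400\gamma H_\ell,\qquad\T_\ell=\{T\in\T:h_T\le s_\ell\}.
\]
Then $\T_0=\T$, and $\T_L=\emptyset$ for some $L\ge1$. On level $\ell$, an element is called \emph{small} if $h_T\le H_\ell$, \emph{medium} if $H_\ell<h_T\le s_\ell$, and \emph{new} if $s_{\ell+1}<h_T\le s_\ell$. New elements are medium, and small elements belong to $\T_{\ell+1}$. Each element is new on exactly one level $\ell(T)$, and $1+\ell(T)\lesssim\log(2/h_T)$.

Let $g_t(z)=(4\pi t)^{-3/2}\exp(-z\cdot z/(4t))$ be the heat kernel. We set $G_0=G=\int_0^\infty g_t\,dt$ and
\[
G_\ell(x)=\int_0^{s_\ell^2}g_t(x)\,dt=\frac{\erfc(|x|/(2s_\ell))}{4\pi|x|},\qquad\ell\ge1.
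\]
Let $\m A_\ell\in\R^{\T\times\T}$ be the Galerkin matrix of $G_\ell$ on $\T_\ell\times\T_\ell$, completed by the diagonal entries $1/h_T$ for $T\notin\T_\ell$ and by zeros elsewhere. With $\m D=\operatorname{diag}(h_T)$, we have $\m A_L=\m D^{-1}$ and $\m A_0=\m V$.

The increments $\m A_\ell-\m A_{\ell+1}$ will be expanded in smooth local functions. Let $\chi\in C^2(\R^3)$ be the centered tensor product cubic B-spline. It is supported in $[-2,2]^3$, and its integer translates sum to one. For $a\in H_\ell\mathbb Z^3$ and $\alpha\in\mathbb N_0^3$, the function
\[
\psi^\ell_{a,\alpha}(x)=\chi\Big(\frac{x-a}{H_\ell}\Big)\Big(\frac{x-a}{4H_\ell}\Big)^\alpha
\]
is supported in $Q^\ell_a=a+[-2H_\ell,2H_\ell]^3$ and satisfies
\begin{equation}\label{eq:psi}
\|D^n\psi^\ell_{a,\alpha}\|_{L^\infty}\lesssim q_\alpha H_\ell^{-n}\quad(n=0,1,2),\qquad q_\alpha:=(1+|\alpha|)^22^{-|\alpha|}.
\end{equation}
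We call $a$ \emph{occupied} if $a+[-3H_\ell,3H_\ell)^3$ contains the barycenter of a small element. This is the case whenever $Q_a^\ell$ meets a small element.

The index set $\bar\I_\ell$ consists of the pairs $(a,\alpha)$ with $a$ occupied, and of the medium elements. A pair $i=(a,\alpha)$ has \emph{position} $z_i=a$ and \emph{degree} $|i|=|\alpha|$. An element $T$ has position $z_T$ and degree zero. The matrix $\bar{\m P}_\ell\in\R^{\T\times\bar\I_\ell}$ has the entries
\[
(\bar{\m P}_\ell)_{T,(a,\alpha)}=H_\ell^{-1/2}\mu_T(\psi^\ell_{a,\alpha})\quad(T\text{ small}),\qquad
(\bar{\m P}_\ell)_{T,T}=H_\ell^{-1/2}\quad(T\text{ medium}),
\]
and all its other entries vanish. Here $\mu_T(v)=\int v\,d\mu_T$.

Decay of matrices is measured by conjugation. If the rows and columns of $\m M$ have positions, we put, for $\theta\in\R^3$ and $\lambda\ge0$,
\[
\m M^\theta_{ij}=e^{\theta\cdot(z_i-z_j)}\m M_{ij},\qquad\|\m M\|_{[\lambda]}=\sup_{|\theta|\le\lambda}\|\m M^\theta\|_2.
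\]
Conjugation commutes with products and inverses, and $(\m M^T)^\theta=(\m M^{-\theta})^T$. The norm is therefore submultiplicative and invariant under transposition. For symmetric $\m M$, a suitable choice of $\theta$ and Schur's test give
\begin{equation}\label{eq:schur}
\sup_{i,j}|\m M_{ij}|e^{\lambda|z_i-z_j|}\le\|\m M\|_{[\lambda]}\le\sup_i\sum_j|\m M_{ij}|e^{\lambda|z_i-z_j|}.
\end{equation}

Finally, let $\|v\|_{1,s}^2=\|\nabla v\|_{L^2(\R^3)}^2+s^{-2}\|v\|_{L^2(\R^3)}^2$. The dual norm is given by
\[
\|\phi\|_{-1,s}^2=(2\pi)^{-3}\int_{\R^3}\frac{|\widehat\phi(\xi)|^2}{|\xi|^2+s^{-2}}\,d\xi .
\]
For $\m c\in\R^\T$ we define
\[
|\m c|_h^2=\sum_{T\in\T}\frac{\m c_T^2}{h_T},\qquad
\tn{\m c}_\ell^2=\Big\|\sum_{T\in\T_\ell}\m c_T\mu_T\Big\|_{-1,s_\ell}^2+|\m c|_h^2.
\]
Everything that we need about the splitting is collected in the next proposition.

\begin{proposition}\label{prop:split}
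There is $\vartheta\in(0,1]$, depending only on $\gamma$, such that the following holds with $\lambda_\ell=\vartheta/s_\ell$.
\begin{enumerate}
\item If $\ell\ge1$ and $|\theta|\le\lambda_\ell$, or if $\ell=0$ and $\theta=0$, then
\begin{equation}\label{eq:coercive}
\m c^T\m A_\ell^\theta\m c\gtrsim\tn{\m c}_\ell^2\qquad\forall\,\m c\in\R^\T.
\end{equation}
Moreover, $\tn{\m c}_\ell\lesssim\tn{\m c}_{\ell+1}$ for all $\ell\ge0$.
\item If $\ell\ge0$ and $|\theta|\le\lambda_\ell$, then
\begin{equation}\label{eq:bessel}
\sum_{n\ge\ell}\|(\bar{\m P}_n^\theta)^T\m c\|_2^2\lesssim\tn{\m c}_\ell^2\qquad\forall\,\m c\in\R^\T.
\end{equation}
\item We have $\m A_\ell-\m A_{\ell+1}=\bar{\m P}_\ell\bar{\m K}_\ell\bar{\m P}_\ell^T$ with a symmetric matrix $\bar{\m K}_\ell$ such that
\begin{equation}\label{eq:Kdecay}
|(\bar{\m K}_\ell)_{ij}|\lesssim2^{-|i|-|j|}e^{-2|z_i-z_j|/s_\ell}.
\end{equation}
The entry $(\bar{\m K}_\ell)_{ij}$ depends only on $\ell$, $i$, and $j$. For $k\in\mathbb N$ and $|i|,|j|\le k$, it can be computed with error at most $e^{-2k}$ in $\lesssim k^{O(1)}$ operations.
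\end{enumerate}
\end{proposition}

After two preparatory lemmas, we prove the three parts in turn.

\subsection{Properties of $\gamma$-regular meshes}

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item The open balls with centers $z_T$ and radii $h_T/(2\gamma)$ are disjoint, and none of them meets another element.
\item A ball of radius $Ar$ meets at most $C(A,\gamma)$ elements with $h_T\ge r$.
\item The sets $\omega_T=\{x:\dist(x,T)<h_T/(4\gamma)\}$ have bounded overlap, and
\begin{equation}\label{eq:trace}
\mu_T(|v|)\lesssim h_T^{-3/2}\|v\|_{L^2(\omega_T)}+h_T^{-1/2}\|\nabla v\|_{L^2(\omega_T)}\qquad\forall\,v\in H^1(\R^3).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first condition in \eqref{eq:mesh} gives (i). By the second, any two of the elements in (ii) satisfy $h_T\le\gamma(1+2A)h_{T'}$. Their balls from (i) thus have comparable radii and lie in one ball of comparable radius, which bounds their number.

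If $\omega_T\cap\omega_{T'}\ne\emptyset$ and $h_{T'}\le h_T$, then $\dist(T,T')\le h_T/(2\gamma)$, and hence $h_T\le2\gamma h_{T'}$. The bounded overlap now follows from (ii). For \eqref{eq:trace}, use $\mu_T(|v|)\le|T|^{-1/2}\|v\|_{L^2(T)}$ and the one-dimensional trace inequality on the normal segments of length $h_T/(4\gamma)$.
\end{proof}

In particular, a ball of radius $s_\ell$ contains only boundedly many positions of indices from $\bar\I_\ell$. The next lemma is an inverse estimate.

\begin{lemma}\label{lem:inverse}
If $\m c_T=0$ whenever $h_T>s$, then $|\m c|_h\lesssim\|\sum_T\m c_T\mu_T\|_{-1,s}$.
\end{lemma}

\begin{proof}
Let $b_T$ be the multiple of $(1-2\gamma|x-z_T|/h_T)_+$ with $\mu_T(b_T)=1$. The factor is at most $32\gamma^2$, as one sees by shrinking $T$ about $z_T$ in the ratio $1/(4\gamma)$. By Lemma~\ref{lem:geometry}\,(i), the function $v=\sum_T\m c_Th_T^{-1}b_T$ satisfies $\sum_T\m c_T\mu_T(v)=|\m c|_h^2$ and
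\[
\|v\|_{1,s}^2\lesssim\sum_T\m c_T^2h_T^{-2}(h_T+s^{-2}h_T^3)\lesssim|\m c|_h^2.\qedhere
\]
\end{proof}

\subsection{Coercivity with exponential weights}

\begin{proof}[Proof of Proposition~\ref{prop:split}\,(i)]
The diagonal part of $\m A_\ell$ is unchanged by conjugation and contributes $\sum_{T\notin\T_\ell}\m c_T^2/h_T$ to both sides of \eqref{eq:coercive}. We may therefore assume that $\m c$ is supported in $\T_\ell$. Write $s=s_\ell$ and $\phi=\sum_T\m c_T\mu_T$. By Lemma~\ref{lem:inverse}, $\tn{\m c}_\ell\simeq\|\phi\|_{-1,s}$. The case $\ell=0$ now follows from $\widehat G(\xi)=|\xi|^{-2}$.

Let $\ell\ge1$ and $\rho:=|\theta|s\le1$. With $\phi_\pm=\sum_T\m c_Te^{\pm\theta\cdot(x-z_T)}\mu_T$ we have
\begin{equation}\label{eq:conj}
\m c^T\m A_\ell^\theta\m c=\iint e^{\theta\cdot(x-y)}G_\ell(x-y)\,d\phi_+(y)\,d\phi_-(x).
\end{equation}
The kernel in \eqref{eq:conj} has the Fourier transform
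\[
m_\theta(\xi)=\int_0^{s^2}\exp\big(-t(\xi+\mathrm i\theta)\cdot(\xi+\mathrm i\theta)\big)\,dt .
\]
Clearly $m_0(\xi)\simeq(|\xi|^2+s^{-2})^{-1}$. Since $\sqrt t\,|\theta|\le\rho$ in the integral,
\begin{equation}\label{eq:symbol}
\begin{aligned}
|m_\theta(\xi)-m_0(\xi)|&\lesssim\int_0^{s^2}t\big(|\theta|^2+|\xi||\theta|\big)e^{-t|\xi|^2}dt\\
&\lesssim\rho\int_0^{s^2}e^{-t|\xi|^2/2}dt\lesssim\frac{\rho}{|\xi|^2+s^{-2}}.
\end{aligned}
\end{equation}
On $T$ we have $|e^{\pm\theta\cdot(x-z_T)}-1|\lesssim|\theta|h_T$. Lemma~\ref{lem:geometry}\,(iii) and $h_T\le s$ give
\[
|\langle\phi_\pm-\phi,v\rangle|\lesssim|\theta|\sum_T\frac{|\m c_T|}{h_T^{1/2}}\big(\|v\|_{L^2(\omega_T)}+h_T\|\nabla v\|_{L^2(\omega_T)}\big)\lesssim\rho\,|\m c|_h\|v\|_{1,s}.
\]
By Lemma~\ref{lem:inverse}, this implies $\|\phi_\pm-\phi\|_{-1,s}\lesssim\rho\|\phi\|_{-1,s}$. Parseval's identity in \eqref{eq:conj} now yields
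\[
\m c^T\m A_\ell\m c\simeq\|\phi\|_{-1,s}^2,\qquad|\m c^T(\m A_\ell^\theta-\m A_\ell)\m c|\lesssim\rho\|\phi\|_{-1,s}^2.
\]
Thus \eqref{eq:coercive} holds for $\rho\le\vartheta$ if $\vartheta$ is small enough.

For the last assertion, let $\m c$ be arbitrary. We have $\|\cdot\|_{-1,s_\ell}\le4\|\cdot\|_{-1,s_{\ell+1}}$. The new elements satisfy $h_T>s_\ell/4$, so Lemma~\ref{lem:geometry}\,(iii) gives $\|\sum_{T\text{ new}}\m c_T\mu_T\|_{-1,s_\ell}\lesssim|\m c|_h$. The triangle inequality concludes the proof.
\end{proof}

\subsection{Summation over the levels}

\begin{proof}[Proof of Proposition~\ref{prop:split}\,(ii)]
The left-hand side of \eqref{eq:bessel} involves only elements of $\T_\ell$. We may again assume that $\m c$ is supported in $\T_\ell$, and we put $\phi=\sum_T\m c_T\mu_T$. The indices that are elements contribute at most
\[
\sum_T\m c_T^2\sum_{n:\,s_n\ge h_T}H_n^{-1}\lesssim|\m c|_h^2.
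\]
Since $\sum_\alpha q_\alpha^2<\infty$, it remains to show that the pairs $(a,\alpha)$ with a fixed $\alpha$ contribute $\lesssim q_\alpha^2\tn{\m c}_\ell^2$.

Fix $n\ge\ell$ and write $H=H_n$. As $|\theta|H\le1$, the functions $v_a=e^{\theta\cdot(x-a)}\psi^n_{a,\alpha}$ also satisfy \eqref{eq:psi}. The entry of $(\bar{\m P}_n^\theta)^T\m c$ with index $(a,\alpha)$ is
\[
H^{-1/2}\Big(\langle\phi,v_a\rangle+\sum_T\m c_Tr_{T,a}\Big),
\]
where
\[
r_{T,a}=\begin{cases}
\mu_T\big((e^{\theta\cdot(z_T-a)}-e^{\theta\cdot(x-a)})\psi^n_{a,\alpha}\big),&h_T\le H,\\
-\mu_T(v_a),&h_T>H.
\end{cases}
\]
Note that $r_{T,a}=0$ unless $T$ meets $Q_a^n$.

{\bf Step 1} (the main term). If $\sum_ay_a^2=1$, then $w=H^{-1/2}\sum_ay_av_a$ satisfies $\|w\|_{L^2}^2+H^4\|\Delta w\|_{L^2}^2\lesssim q_\alpha^2H^2$, because the cubes $Q_a^n$ have bounded overlap. By duality,
\[
H^{-1}\sum_a\langle\phi,v_a\rangle^2\lesssim q_\alpha^2\int_{\R^3}\frac{H^2}{1+H^4|\xi|^4}\,|\widehat\phi(\xi)|^2d\xi .
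\]
Summing geometric series gives
\[
\sum_{n\ge\ell}\frac{H_n^2}{1+H_n^4|\xi|^4}\lesssim\min\{H_\ell^2,|\xi|^{-2}\}\lesssim\frac1{|\xi|^2+s_\ell^{-2}}.
\]
The main terms of all levels therefore contribute $\lesssim q_\alpha^2\|\phi\|_{-1,s_\ell}^2$.

{\bf Step 2} (elements with $h_T\le H$). Taylor expansion about $z_T$ and $\mu_T(x-z_T)=0$ give $|r_{T,a}|\lesssim q_\alpha(h_T/H)^2$. By Lemma~\ref{lem:geometry}\,(i), the elements of this kind that meet $Q^n_a$ satisfy $\sum h_T^3\lesssim H^3$. Each of them meets boundedly many cubes. The Cauchy--Schwarz inequality gives
\[
H^{-1}\sum_a\Big(\sum_{h_T\le H}\m c_Tr_{T,a}\Big)^2\lesssim q_\alpha^2\sum_{h_T\le H}\frac{\m c_T^2}{h_T}\Big(\frac{h_T}H\Big)^2 .
\]

{\bf Step 3} (elements with $h_T>H$). Now $|r_{T,a}|\lesssim q_\alpha\mu_T(Q_a^n)\lesssim q_\alpha(H/h_T)^2$. Each cube meets boundedly many such elements, by Lemma~\ref{lem:geometry}\,(ii), and $T$ meets $\lesssim(h_T/H)^2$ cubes. Hence
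\[
H^{-1}\sum_a\Big(\sum_{h_T>H}\m c_Tr_{T,a}\Big)^2\lesssim q_\alpha^2\sum_{h_T>H}\frac{\m c_T^2}{h_T}\,\frac H{h_T}.
\]
Summed over $n$, the bounds of Steps 2 and 3 are $\lesssim q_\alpha^2|\m c|_h^2$.
\end{proof}

\subsection{Expansion of the increments}

\begin{proof}[Proof of Proposition~\ref{prop:split}\,(iii)]
Write $H=H_\ell$ and $\widetilde G=G_\ell-G_{\ell+1}$. For a medium element $T$, let $U_T=G_\ell*\mu_T$ if $T$ is new, and $U_T=\widetilde G*\mu_T$ otherwise. We define the symmetric matrix $\bar{\m K}_\ell$ by
\begin{align*}
(\bar{\m K}_\ell)_{(a,\alpha),(b,\beta)}&=H\,\frac{(4H)^{|\alpha|+|\beta|}}{\alpha!\,\beta!}\,\partial_x^\alpha\partial_y^\beta\widetilde G(x-y)\big|_{x=a,\,y=b},\\
(\bar{\m K}_\ell)_{(a,\alpha),T}&=H\,\frac{(4H)^{|\alpha|}}{\alpha!}\,\partial^\alpha U_T(a),\\
(\bar{\m K}_\ell)_{T,T'}&=H\,(\m A_\ell-\m A_{\ell+1})_{TT'} .
\end{align*}

{\bf Step 1} (decay). For $u\in\R^3$ and $w\in\mathbb C^3$ we have $\operatorname{Re}\,(u+w)\cdot(u+w)\ge|u|^2/2-3|w|^2$. Hence
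\begin{equation}\label{eq:gauss}
|g_t(u+w)|\le(4\pi t)^{-3/2}\exp\Big(-\frac{|u|^2}{8t}+\frac{3|w|^2}{4t}\Big).
\end{equation}
Integration in $t$ shows that the kernels extend holomorphically, with
\begin{align}
|\widetilde G(u+w)|&\lesssim H^{-1}e^{-|u|^2/(32s_\ell^2)}&&\text{for }|w|\le28H,\label{eq:G1}\\
|G_\ell(u+w)|&\lesssim|u|^{-1}e^{-|u|^2/(32s_\ell^2)}&&\text{for }|w|\le|u|/5,\ u\ne0.\label{eq:G2}
\end{align}
For $\ell=0$ we assert this only for $|u|\le s_0$, where the exponential factor is bounded below. No other values of $u$ occur on that level.

If $a$ is occupied, it lies within distance $6H$ of a small element. For a new element $T$, the second condition in \eqref{eq:mesh} therefore gives
\[
\dist(a,T)\ge h_T/\gamma-H-6H\ge70H.
\]
Thus \eqref{eq:G1} and \eqref{eq:G2} apply on the polydiscs of radius $8H$ around the occupied points. Cauchy's estimates give \eqref{eq:Kdecay} for the first two kinds of entries. For the third kind we use \eqref{eq:G1} and \eqref{eq:G2} with $w=0$, together with $\int|x-y|^{-1}d\mu_T(y)\lesssim1/h_T$ and $h_T\simeq H$.

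{\bf Step 2} (the identity). The matrix $\m A_\ell-\m A_{\ell+1}$ vanishes outside $\T_\ell\times\T_\ell$. For two small elements its entry is $\iint\widetilde G(x-y)\,d\mu_{T'}\,d\mu_T$. For a small element $T'$ and a medium element $T$ it is $\mu_{T'}(U_T)$. On the small elements, the functions $\chi((x-a)/H)$ with $a$ occupied sum to one. We insert this partition of unity and expand on each $Q_a^\ell$ in a Taylor series about $a$. The series converge absolutely and uniformly by Step~1, and the result is $\bar{\m P}_\ell\bar{\m K}_\ell\bar{\m P}_\ell^T$.

{\bf Step 3} (computation). We write the derivatives as Cauchy integrals over circles of radius $4H$, and we parametrize the triangles bilinearly over the unit square. In entries of the third kind that involve a new element, we write $G_\ell=G-(G-G_\ell)$. The first term gives an entry of $\m V$. The kernel $G-G_\ell$ is entire, and \eqref{eq:gauss} bounds it by $CH^{-1}$ for $|w|\le28H$.

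What remains of each entry is an integral over a cube of dimension at most six. The integrand is explicit in terms of the error function. It is holomorphic, and bounded by $e^{Ck}$, in a complex neighborhood of the cube that depends only on $\gamma$. Tensor Gauss quadrature converges geometrically for such integrands, so $\lesssim k$ points in each direction give the error $e^{-2k}$.
\end{proof}

\section{Proof of the results for $\m V^{-1}$}\label{sec:inverse}

\subsection{Construction and accuracy}

The construction has one parameter, an integer $k\ge8$. We say that a matrix has \emph{width} $r$ if its entries vanish for $|z_i-z_j|>r$. Let $\I_\ell$ consist of the indices in $\bar\I_\ell$ of degree at most $k$, and let $\m P_\ell$ consist of the corresponding columns of $\bar{\m P}_\ell$. A ball of radius $s_\ell$ contains the positions of $\lesssim k^3$ indices from $\I_\ell$.

Let $\m K_\ell\in\R^{\I_\ell\times\I_\ell}$ be the symmetric matrix of width $ks_\ell$ whose remaining entries are those of $\bar{\m K}_\ell$, computed by a fixed rule with error at most $e^{-2k}$. We extend matrices on $\I_\ell$ by zero to $\bar\I_\ell$ where necessary. By \eqref{eq:schur} and \eqref{eq:Kdecay},
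\begin{equation}\label{eq:Kerror}
\|\m K_\ell-\bar{\m K}_\ell\|_{[\lambda_\ell]}\lesssim k^22^{-k}+k^6e^{-k}\lesssim e^{-k/2},\qquad\|\m K_\ell\|_{[\lambda_\ell]}\lesssim1 .
\end{equation}

We define approximations $\m B_\ell$ to $\m A_\ell^{-1}$, starting from $\m B_L=\m D$. Given $\m B_{\ell+1}$, put
\[
\m Z_\ell=\m B_{\ell+1}\m P_\ell,\qquad\m F_\ell=\m P_\ell^T\m Z_\ell,\qquad\m M_\ell=\m I+\m K_\ell\m F_\ell .
\]
The Woodbury formula would now call for $\m M_\ell^{-1}\m K_\ell$. We replace this matrix by a locally computed one. For $j\in\I_\ell$, let the $j$-th column of $\m S_\ell'$ solve the least squares problem
\begin{equation}\label{eq:LS}
\min\big\{\|\m M_\ell\m y-\m K_\ell\m e_j\|_2\;:\;\m y_i=0\text{ for }|z_i-z_j|>ks_\ell\big\}.
\end{equation}
Then set
\begin{equation}\label{eq:B}
\m S_\ell=\tfrac12\big(\m S_\ell'+(\m S_\ell')^T\big),\qquad\m B_\ell=\m B_{\ell+1}-\m Z_\ell\m S_\ell\m Z_\ell^T,\qquad\m W=\m B_0 .
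\end{equation}
The next lemma shows that all errors are backward errors in $\bar{\m K}_\ell$, with a bound that does not deteriorate from level to level. The truncation in \eqref{eq:LS} costs a factor $4$ in the decay rate. This loss is harmless, because the next coarser level only needs the rate $\lambda_{\ell-1}=\lambda_\ell/4$.

\begin{lemma}\label{lem:backward}
There is $k_0$, depending only on $\gamma$, such that the following holds for $k\ge k_0$ and $\delta=e^{-\vartheta k/4}$. The problems \eqref{eq:LS} are uniquely solvable, the matrices $\m B_\ell$ are invertible, and
\begin{equation}\label{eq:backward}
\m B_\ell^{-1}=\m A_\ell+\sum_{n=\ell}^{L-1}\bar{\m P}_n\m E_n\bar{\m P}_n^T\qquad\text{with}\quad\|\m E_n\|_{[\lambda_n/4]}\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
The assertion holds for $\ell=L$. Assume it for $\ell+1$. We drop the subscript $\ell$ from $\m P$, $\m K$, $\m F$, $\m M$, $\m S$, and $\m S'$.

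{\bf Step 1} (stability). Let $\widehat{\m A}=\m B_{\ell+1}^{-1}+\m P\m K\m P^T$. By Proposition~\ref{prop:split}\,(iii),
\begin{equation}\label{eq:Ahat}
\widehat{\m A}-\m A_\ell=\bar{\m P}_\ell(\m K-\bar{\m K}_\ell)\bar{\m P}_\ell^T+\sum_{n>\ell}\bar{\m P}_n\m E_n\bar{\m P}_n^T .
\end{equation}
Let $\ell\ge1$ and $|\theta|\le\lambda_\ell$. For $n>\ell$ we have $\lambda_\ell\le\lambda_n/4$. For large $k$, the first bound in \eqref{eq:Kerror} is at most $\delta$. Hence \eqref{eq:bessel} gives
\[
|\m c^T(\widehat{\m A}-\m A_\ell)^\theta\m c|\le\delta\sum_{n\ge\ell}\|(\bar{\m P}_n^\theta)^T\m c\|_2\,\|(\bar{\m P}_n^{-\theta})^T\m c\|_2\lesssim\delta\,\tn{\m c}_\ell^2 .
\]
We take $k_0$ so large that this is at most half of the lower bound in \eqref{eq:coercive}. The same argument applies to \eqref{eq:backward} on level $\ell+1$. We obtain
\begin{equation}\label{eq:twocoercive}
\m c^T\widehat{\m A}^\theta\m c\gtrsim\tn{\m c}_\ell^2,\qquad
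\m c^T(\m B_{\ell+1}^{-1})^\theta\m c\gtrsim\tn{\m c}_{\ell+1}^2\gtrsim\tn{\m c}_\ell^2 .
\end{equation}
The bounds on the $\m E_n$ are not used again, so all constants below are independent of $\ell$, $L$, and $k$.

By \eqref{eq:twocoercive}, $\widehat{\m A}$ is invertible. Put $\widehat{\m F}=\m P^T\widehat{\m A}^{-1}\m P$. For $\m y\in\R^{\I_\ell}$ and $\m c=(\widehat{\m A}^\theta)^{-1}\m P^\theta\m y$, the estimates \eqref{eq:twocoercive} and \eqref{eq:bessel} give
\[
\tn{\m c}_\ell^2\lesssim\m c^T\m P^\theta\m y\lesssim\tn{\m c}_\ell\|\m y\|_2,\qquad
\|\widehat{\m F}^\theta\m y\|_2=\|(\m P^{-\theta})^T\m c\|_2\lesssim\|\m y\|_2 .
\]
Arguing in the same way with $\m B_{\ell+1}^{-1}$, we arrive at
\begin{equation}\label{eq:F}
\|\widehat{\m F}\|_{[\lambda_\ell]}+\|\m F\|_{[\lambda_\ell]}\lesssim1 .
\end{equation}
For $\ell=0$ we use the argument with $\theta=0$ only. This still gives \eqref{eq:F}, since all positions lie in a fixed bounded set and therefore $\|\cdot\|_{[\lambda_0]}\simeq\|\cdot\|_2$.

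{\bf Step 2} (localization). The identity $\m B_{\ell+1}-\widehat{\m A}^{-1}=\m B_{\ell+1}\m P\m K\m P^T\widehat{\m A}^{-1}$ implies $\m F-\widehat{\m F}=\m F\m K\widehat{\m F}$. Consequently $\m M$ is invertible, and
\[
\m M^{-1}=\m I-\m K\widehat{\m F},\qquad\widehat{\m S}:=\m M^{-1}\m K=\m K-\m K\widehat{\m F}\m K=\widehat{\m S}^T .
\]
In particular, \eqref{eq:LS} has a unique solution. By \eqref{eq:Kerror} and \eqref{eq:F}, the matrices $\m M$, $\m M^{-1}$, and $\widehat{\m S}$ are bounded in $\|\cdot\|_{[\lambda_\ell]}$. Thus \eqref{eq:schur} gives
\begin{equation}\label{eq:Sdecay}
|\widehat{\m S}_{ij}|\lesssim e^{-\lambda_\ell|z_i-z_j|},\qquad\sum_{i:\,|z_i-z_j|>ks_\ell}|\widehat{\m S}_{ij}|\lesssim k^5e^{-\vartheta k}.
\end{equation}
The truncation of $\widehat{\m S}\m e_j$ is a competitor in \eqref{eq:LS}. The minimum is therefore $\lesssim k^5e^{-\vartheta k}$, and so is $\|\m S'\m e_j-\widehat{\m S}\m e_j\|_2$. As $\widehat{\m S}$ is symmetric, every entry of $\m S-\widehat{\m S}$ obeys the same bound. We use this bound for $|z_i-z_j|\le ks_\ell$, and \eqref{eq:Sdecay} for the other entries. Then \eqref{eq:schur} yields
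\begin{equation}\label{eq:Serror}
\|\m S-\widehat{\m S}\|_{[\lambda_\ell/4]}\lesssim k^{11}e^{-3\vartheta k/4}.
\end{equation}

{\bf Step 3} (backward error). We have $\m I-\m F\widehat{\m S}=\m M^{-T}$, and hence $\widehat{\m S}(\m I-\m F\widehat{\m S})^{-1}=\m K$. By \eqref{eq:Serror} and a Neumann series in $\|\cdot\|_{[\lambda_\ell/4]}$, the matrix $\m I-\m F\m S$ is invertible for large $k$, and $\m K'=\m S(\m I-\m F\m S)^{-1}$ satisfies
\[
\|\m K'-\m K\|_{[\lambda_\ell/4]}\lesssim k^{11}e^{-3\vartheta k/4}.
\]
From \eqref{eq:B} we compute
\[
(\m B_{\ell+1}^{-1}+\m P\m K'\m P^T)\m B_\ell=\m I+\m P(\m K'-\m S-\m K'\m F\m S)\m P^T\m B_{\ell+1}=\m I .
\]
This is the identity in \eqref{eq:backward}, with $\m E_\ell=\m K'-\bar{\m K}_\ell$. Finally, $\|\m E_\ell\|_{[\lambda_\ell/4]}\lesssim k^{11}e^{-3\vartheta k/4}+e^{-k/2}$. Hence $\|\m E_\ell\|_{[\lambda_\ell/4]}\le\delta$ if $k_0$ is large enough.
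\end{proof}

By \eqref{eq:backward}, \eqref{eq:bessel}, and \eqref{eq:coercive}, all with $\ell=0$ and $\theta=0$,
\[
|\m c^T(\m W^{-1}-\m V)\m c|\lesssim\delta\,\tn{\m c}_0^2\lesssim\delta\,\m c^T\m V\m c .
\]
We now fix $k\simeq\log(2/\eps)$, with $k\ge k_0$, such that the left-hand side is at most $\frac\eps2\,\m c^T\m V\m c$. This choice depends only on $\gamma$ and $\eps$, and it implies \eqref{eq:accuracy}.

\subsection{Local computation}

The matrices $\m P_\ell$, $\m Z_\ell$, and $\m B_\ell$ are never formed. We work with recursions between consecutive levels instead. Let $\m N_\ell$ arise from $\m P_\ell$ by setting to zero all columns except those of the new elements. Then
\begin{equation}\label{eq:nested}
\m P_\ell=\m P_{\ell+1}\m R_\ell+\m N_\ell
\end{equation}
with a matrix $\m R_\ell\in\R^{\I_{\ell+1}\times\I_\ell}$ of width $s_\ell$, which is obtained as follows.

The two-scale relation of the B-spline and the binomial formula express $\psi^\ell_{a,\alpha}$ as a linear combination of the $\psi^{\ell+1}_{b,\beta}$ with $Q_b^{\ell+1}\subset Q_a^\ell$ and $|\beta|\le|\alpha|$. The entry of $\m R_\ell$ in row $(b,\beta)$ and column $(a,\alpha)$ is half the corresponding coefficient. Unoccupied points $b$ can be dropped, since their functions vanish on the elements that are small on level $\ell+1$. An element with $H_{\ell+1}<h_T\le H_\ell$ has the entries $(\m R_\ell)_{T,(a,\alpha)}=\frac12\mu_T(\psi^\ell_{a,\alpha})$. An element with $H_\ell<h_T\le s_{\ell+1}$ has $(\m R_\ell)_{T,T}=\frac12$. All other entries vanish. Each entry is computed exactly in $\lesssim k^{O(1)}$ operations, since $\psi^\ell_{a,\alpha}$ is a polynomial on each of boundedly many polygonal pieces of $T$.

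\begin{lemma}\label{lem:local}
With $\m Y_\ell=(\m I-\m S_{\ell+1}\m F_{\ell+1})\m R_\ell$ we have
\begin{equation}\label{eq:recursion}
\m Z_\ell=\m Z_{\ell+1}\m Y_\ell+\m D\m N_\ell,\qquad
\m F_\ell=\m R_\ell^T\m F_{\ell+1}\m Y_\ell+\m N_\ell^T\m D\m N_\ell ,
\end{equation}
where all matrices with an index set $\I_n$, $n\ge L$, are empty. The matrices $\m Y_\ell$, $\m F_\ell$, $\m S_\ell$, and $\m Z_\ell$ have width $ks_\ell$. The $j$-th columns of $\m Y_\ell$, $\m F_\ell$, and $\m S_\ell$ can be computed in $\lesssim k^{O(1)}$ operations from those indices in $\I_\ell$ and $\I_{\ell+1}$, and those columns of $\m F_{\ell+1}$ and $\m S_{\ell+1}$, whose positions lie within distance $5ks_\ell$ of $z_j$.
\end{lemma}

\begin{proof}
By downward induction in \eqref{eq:B}, the rows of $\m Z_\ell$ outside $\T_\ell$ vanish, and $\m B_\ell-\m D$ is supported in $\T_\ell\times\T_\ell$. Hence $\m B_{\ell+1}\m N_\ell=\m D\m N_\ell$. Also, \eqref{eq:B} gives $\m B_{\ell+1}\m P_{\ell+1}=\m Z_{\ell+1}(\m I-\m S_{\ell+1}\m F_{\ell+1})$. With \eqref{eq:nested}, this proves the first formula in \eqref{eq:recursion}. The second follows upon multiplication by $\m P_\ell^T$. The mixed terms vanish because new elements do not belong to $\T_{\ell+1}$.

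The width of $\m S_\ell$ is $ks_\ell$ by definition. Widths add in products, and $s_{\ell+1}=s_\ell/4$. By induction, $\m Y_\ell$ therefore has width $(k/2+1)s_\ell$, and $\m F_\ell$ and $\m Z_\ell$ have width $(3k/4+2)s_\ell\le ks_\ell$.

A column of $\m Y_\ell$ or $\m F_\ell$ thus involves only data within distance $ks_\ell$ of its position. The $j$-th column of $\m S_\ell$ requires the problems \eqref{eq:LS} for the indices within distance $ks_\ell$ of $z_j$. These involve the columns of $\m F_\ell$ within distance $2ks_\ell$, and the entries of $\m K_\ell$ within distance $4ks_\ell$, of $z_j$. In all, $\lesssim k^6$ indices take part, and dense linear algebra gives the operation count.
\end{proof}

Note that $\m F_\ell$ is never truncated. Its width stays bounded, in units of $s_\ell$, because the length scale grows by the factor $4$ from one level to the next.

To apply $\m W=\m D-\sum_\ell\m Z_\ell\m S_\ell\m Z_\ell^T$ to a vector $\m f$, we put $\m u_\ell=\m Z_\ell^T\m f$ and use the two sweeps
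\begin{equation}\label{eq:sweeps}
\m u_\ell=\m Y_\ell^T\m u_{\ell+1}+\m N_\ell^T\m D\m f,\qquad
\m v_0=\m S_0\m u_0,\quad\m v_{\ell+1}=\m Y_\ell\m v_\ell+\m S_{\ell+1}\m u_{\ell+1}.
\end{equation}
By \eqref{eq:recursion}, we have $\m Z_\ell\m v_\ell-\m Z_{\ell+1}\m v_{\ell+1}=\m D\m N_\ell\m v_\ell-\m Z_{\ell+1}\m S_{\ell+1}\m u_{\ell+1}$. Summation over $\ell$ gives $\sum_\ell\m Z_\ell\m S_\ell\m u_\ell=\sum_\ell\m D\m N_\ell\m v_\ell$. Therefore
\begin{align}
(\m W\m f)_T&=h_T\big(\m f_T-H_{\ell(T)}^{-1/2}(\m v_{\ell(T)})_T\big),\label{eq:query}\\
\m f^T\m W\m f&=\sum_Th_T\m f_T^2-\sum_\ell\sum_{j\in\I_\ell}(\m u_\ell)_j(\m S_\ell\m u_\ell)_j .\label{eq:energy}
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:dynamic}]
The estimate \eqref{eq:accuracy} has been shown above.

{\bf Step 1} (the data structure). We keep a tree whose nodes on level $\ell$ are the cubes $a+[0,H_\ell)^3$, $a\in H_\ell\mathbb Z^3$, that contain the barycenter of an element of $\T_\ell$. A node stores the boundedly many medium elements with barycenter in its cube. It also stores the smallest diameter of an element with barycenter in its cube, which is obtained from its sons and its medium elements. These minima determine the occupied points.

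Every index in $\I_\ell$ lies within distance $6H_\ell$ of a node of level $\ell$, and we link it to all such nodes. With the index $j$ we store the $j$-th columns of $\m Y_\ell$, $\m F_\ell$, $\m S_\ell$, and the number $(\m u_\ell)_j$. We also store $\m f$ and the value of \eqref{eq:energy}. If a node of level $\ell+1$ lies within distance $rs_{\ell+1}$ of a point, then its father lies within distance $rs_\ell$. A descent from the root therefore finds all these nodes at a cost of $\lesssim r^3$ operations per level, for $r\ge1$.

{\bf Step 2} (request (i)). The data on level $\ell$ depend only on $\T_\ell$ and $\m f|_{\T_\ell}$. A request concerning $T$ thus leaves the levels $\ell>\ell(T)$ untouched. On a level $\ell\le\ell(T)$, one node is affected, and $\I_\ell$ changes only within distance $6H_\ell$ of $z_T$.

We claim that the stored columns and the entries of $\m u_\ell$ change only within distance $8ks_\ell$ of $z_T$. If this holds on level $\ell+1$, then all changed input for level $\ell$ lies within distance $8ks_{\ell+1}=2ks_\ell$ of $z_T$. By Lemma~\ref{lem:local} and \eqref{eq:sweeps}, it influences only positions within distance $7ks_\ell$ of $z_T$. This proves the claim.

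We recompute these data for $\ell=\ell(T),\dots,0$. In \eqref{eq:energy}, only the term of $T$ and the terms with $|z_j-z_T|\le9ks_\ell$ change. We subtract their old values and add their new ones. The cost is $\lesssim k^{O(1)}$ per level. The result coincides with the data that the construction assigns to the new mesh and the new vector.

{\bf Step 3} (requests (ii)--(iv)). Since $\m Y_\ell$ has width $ks_\ell$, the entries of $\m v_{\ell+1}$ within distance $2ks_{\ell+1}$ of $z_T$ require only stored data and the entries of $\m v_\ell$ within distance $2ks_\ell$ of $z_T$. We compute these entries for $\ell=0,\dots,\ell(T)$ and use \eqref{eq:query}. This serves (ii).

For (iii) we do the same with $\m e_{T'}$ in place of $\m f$. The vectors $\m Z_\ell^T\m e_{T'}$ vanish for $\ell>\ell(T')$ and are supported within distance $ks_\ell$ of $z_{T'}$. They are computed first, by \eqref{eq:sweeps}. The answer to (iv) is stored. Since $1+\ell(T)\lesssim\log(2/h_T)$ and $k\simeq\log(2/\eps)$, we obtain \eqref{eq:cost}.
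\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
{\sl ad (i):} Put $d=\dist(B_\tau,B_\sigma)$. By symmetry we may assume $\diam B_\tau\le\eta d$. Let $n$ be the smallest level with $3ks_n<d$. Then $n\ge1$ and $d\le12ks_n$. The matrix $\m Z_\ell\m S_\ell\m Z_\ell^T$ has width $3ks_\ell$, so only the levels $\ell<n$ contribute to $\m W|_{\tau\times\sigma}$. For these levels, \eqref{eq:recursion} shows that the rows of $\m Z_\ell$ in $\T_n$ agree with those of $\m Z_n\m Y_{n-1}\cdots\m Y_\ell$. Hence
\[
\operatorname{rank}\m W|_{\tau\times\sigma}\le|\tau\setminus\T_n|+\operatorname{rank}\m Z_n|_{\tau\times\I_n}.
\]
By Lemma~\ref{lem:geometry}\,(i), the first term is $\lesssim(1+\eta k)^3$. Since $\m Z_n$ has width $ks_n$, the matrix in the second term has $\lesssim(1+\eta)^3k^6$ nonzero columns.

{\sl ad (ii):} Sorting the elements into the tree takes $\lesssim\sum_T\log(2/h_T)$ operations. After that, neighbor lists are built from the root downwards and the matrices from the leaves upwards. This, the storage, and the sweeps \eqref{eq:sweeps} each require $\lesssim k^{O(1)}$ per node. It remains to show that there are $\lesssim N$ nodes.

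The levels with $H_\ell>1/(2\gamma)$ contain boundedly many nodes. Consider a node on another level $\ell$, and let it contain $z_T$ with $T\in\T_\ell$. As $\Gamma$ is connected and $\diam\Gamma\ge2H_\ell$, the function $|x-z_T|$ takes on $\Gamma$ all values in $[0,H_\ell]$. The elements $T'$ within distance $H_\ell$ of $z_T$ therefore satisfy $\sum h_{T'}\ge H_\ell$. By \eqref{eq:mesh}, they have $h_{T'}\le2\gamma s_\ell$, so each of them is counted for boundedly many nodes of level $\ell$. The number of nodes is thus
\[
\lesssim1+\sum_{T'\in\T}\ \sum_{\ell:\,h_{T'}\le2\gamma s_\ell}\frac{h_{T'}}{H_\ell}\lesssim N.\qedhere
\]
\end{proof}

\section{Cholesky decomposition: Proof of Theorem~\ref{th:chol}}\label{sec:chol}

The leading principal submatrices of $\m V$ belong to the meshes $\{T_1,\dots,T_n\}$, which are $\gamma$-regular whatever the numbering. We generate them by successive insertions.

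\begin{proof}[Proof of Theorem~\ref{th:chol}]
Let $\m V^{(n)}$ and $\m C^{(n)}$ be the leading $n\times n$ blocks of $\m V$ and $\m C$, so that $\m V^{(n)}=\m C^{(n)}(\m C^{(n)})^T$. Let $\m W^{(n)}$ be the matrix of Theorem~\ref{th:dynamic} for the mesh $\{T_1,\dots,T_n\}$ and the tolerance $\eps'=\eps/(3\sqrt N)$. We define the $n$-th row of $\m X$ as
\[
(\m W^{(n)}_{nn})^{-1/2}\,\m e_n^T\m W^{(n)},
\]
extended by zeros. By \eqref{eq:accuracy},
\[
\m W^{(n)}=(\m C^{(n)})^{-T}(\m I+\m E)(\m C^{(n)})^{-1}\qquad\text{with}\quad\|\m E\|_2\le\eps'.
\]
Since $(\m C^{(n)})^{-1}\m e_n=\m e_n/\m C_{nn}$, the $n$-th row of $\m X\m C$ is $(1+\m E_{nn})^{-1/2}\m e_n^T(\m I+\m E)$, extended by zeros. Its Euclidean distance from $\m e_n^T$ is at most $3\eps'$. Bounding the spectral norm by the Frobenius norm gives $\|\m X\m C-\m I\|_2\le3\eps'\sqrt N=\eps$.

To compute $\m X\m f$, we insert $T_1,\dots,T_N$ with their values $\m f_n$. After the $n$-th insertion we issue the requests (ii) and (iii) with $T=T'=T_n$, which yield $(\m X\m f)_n$. The operation count follows from \eqref{eq:cost}.

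We omit \eqref{eq:energy} in this computation. The steps that involve $\m f$ are then additions and multiplications by numbers that do not depend on $\m f$. They form a weighted acyclic graph, and $\m X_{nj}$ is the sum over all paths from input $j$ to output $n$ of the products of the weights. Recording this graph and traversing it with all edges reversed applies $\m X^T$, at the same cost up to a constant factor.
\end{proof}

\section{Extensions}\label{sec:ext}

The kernel enters Section~\ref{sec:inverse} only through Proposition~\ref{prop:split}, and part (ii) of that proposition does not involve it. We use this to treat two further operators.

\subsection{The Lam\'e system}

Let $0<\nu_1\le\nu_2$. The Lam\'e operator $-\nu_1\Delta-(\nu_2-\nu_1)\nabla\operatorname{div}$ has the symbol $\Sigma(\xi)=\nu_1(\xi\cdot\xi)I+(\nu_2-\nu_1)\xi\xi^T$. We replace $G$ by its fundamental solution, the Kelvin matrix, and attach three unknowns to each element.

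\begin{theorem}
Theorems~\ref{th:dynamic} and~\ref{th:rank} hold for the simple-layer operator of the Lam\'e system, with constants that depend also on $\nu_1$ and $\nu_2$.
\end{theorem}

\begin{proof}
We replace $g_t$ by the matrix function
\[
\m g_t=g_{\nu_1t}\,I+\int_{\nu_1t}^{\nu_2t}D^2g_r\,dr,
\]
whose Fourier transform is $e^{-t\Sigma(\xi)}$. The Kelvin matrix is $\int_0^\infty\m g_t\,dt$, and the kernels $G_\ell$ are again explicit in terms of the exponential and the error function. The matrices $\bar{\m P}_\ell$ and $\m D$ act on each component separately.

The eigenvalues of $\Sigma(\xi)$ are $\nu_1|\xi|^2$ and $\nu_2|\xi|^2$. Hence those of $\widehat G(\xi)$ are comparable to $|\xi|^{-2}$, and those of $m_0(\xi)$ are comparable to $(|\xi|^2+s^{-2})^{-1}$. The Hermitian part of $\Sigma(\xi+\mathrm i\theta)$ is $\Sigma(\xi)-\Sigma(\theta)$. For $t|\theta|^2\le1$, Duhamel's formula therefore gives
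\[
\|e^{-t\Sigma(\xi+\mathrm i\theta)}-e^{-t\Sigma(\xi)}\|_2\lesssim t\big(|\theta|^2+|\xi||\theta|\big)e^{-\nu_1t|\xi|^2}.
\]
This yields the final bound in \eqref{eq:symbol}, and hence Proposition~\ref{prop:split}\,(i).

By \eqref{eq:gauss}, we have $\|\m g_t(u+w)\|_2\lesssim t^{-3/2}\exp(-c_1|u|^2/t+c_2|w|^2/t)$, with $c_1,c_2>0$ depending on $\nu_1,\nu_2$. Thus \eqref{eq:G1} and \eqref{eq:G2} hold with other numbers in place of $32$ and $5$. We enlarge the factor $400$ in the definition of $s_\ell$ accordingly. The proof of Proposition~\ref{prop:split}\,(iii) then applies without further change.
\end{proof}

\subsection{The Helmholtz equation}

Fix $\kappa>0$, and let $\m V_\kappa$ be the Galerkin matrix of the kernel $e^{\mathrm i\kappa|x|}/(4\pi|x|)$. It is complex symmetric and need not be uniformly invertible. We keep the norms defined by the Laplace matrix $\m V$. For $C_{\rm st}\ge1$, we call a mesh \emph{$C_{\rm st}$-stable} if
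\[
\|\m c\|_{\m V}\le C_{\rm st}\|\m V_\kappa\m c\|_{\m V^{-1}}\qquad\forall\,\m c\in\mathbb C^\T.
\]

\begin{theorem}
Fix $\gamma$, $\kappa$, $C_{\rm st}$, and $\eps\in(0,1)$. To every $\gamma$-regular mesh one can assign a matrix $\m W_\kappa$ for which the requests of Theorem~\ref{th:dynamic} are served in at most $C\log(2/h_T)\log^p(2C_{\rm st}/\eps)$ operations, with $C$ depending only on $\gamma$ and $\kappa$. Whenever the current mesh is $C_{\rm st}$-stable,
\[
\|\m W_\kappa\m f-\m V_\kappa^{-1}\m f\|_{\m V}\le\eps\|\m V_\kappa^{-1}\m f\|_{\m V}\qquad\forall\,\m f\in\mathbb C^\T.
\]
The meshes passed on the way need not be stable.
\end{theorem}

\begin{proof}
Let $G_0$ be the Helmholtz kernel. For $\ell\ge1$ we take, with $r=|x|$,
\[
G_\ell(x)=\int_0^{s_\ell^2}e^{\kappa^2t}g_t(x)\,dt=\frac1{8\pi r}\sum_\pm e^{\pm\mathrm i\kappa r}\erfc\Big(\frac r{2s_\ell}\pm\mathrm i\kappa s_\ell\Big).
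\]
The factor $e^{\kappa^2t}$ lies between $1$ and $e^{\kappa^2s_1^2}$. On the levels $\ell\ge1$, it only changes the constants in Section~\ref{sec:split}. Moreover,
\[
(G_0-G_1)(x)=\frac{\varphi(r)-\varphi(-r)}{8\pi r},\qquad\varphi(r)=e^{\mathrm i\kappa r}\erfc\Big(-\frac r{2s_1}-\mathrm i\kappa s_1\Big).
\]
This is an even entire function of $r$, and hence an entire function of $x$. Only bounded arguments occur, so Proposition~\ref{prop:split} remains valid, except for \eqref{eq:coercive} on level $0$. In particular, Lemma~\ref{lem:backward} holds for $\ell\ge1$.

On level $0$ all positions are within distance $ks_0$ of each other. We set $\m S_0=\m M_0^{-1}\m K_0$ if $\m M_0$ is invertible, and $\m S_0=0$ otherwise. We put $\m W_\kappa=\m B_0$. The operation counts are unchanged.

Let $\widehat{\m A}$ be as in \eqref{eq:Ahat} with $\ell=0$. By \eqref{eq:bessel} and $\tn{\m c}_0\lesssim\|\m c\|_{\m V}$, we have
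\[
\|(\widehat{\m A}-\m V_\kappa)\m c\|_{\m V^{-1}}\le C'\delta\|\m c\|_{\m V},
\]
with $C'$ depending only on $\gamma$ and $\kappa$. Choose $k\simeq\log(2C_{\rm st}/\eps)$ such that $C'C_{\rm st}\delta\le\eps/2$. On a $C_{\rm st}$-stable mesh we then have $\|\m c\|_{\m V}\le2C_{\rm st}\|\widehat{\m A}\m c\|_{\m V^{-1}}$. Thus $\widehat{\m A}$ is invertible. The algebraic identities in Steps 2 and 3 of the proof of Lemma~\ref{lem:backward} show that $\m M_0$ is invertible and $\m W_\kappa=\widehat{\m A}^{-1}$. For $\m c=\m V_\kappa^{-1}\m f$ we conclude that
\[
\|\m W_\kappa\m f-\m c\|_{\m V}=\|\widehat{\m A}^{-1}(\m V_\kappa-\widehat{\m A})\m c\|_{\m V}\le\eps\|\m c\|_{\m V}.\qedhere
\]
\end{proof}

\begin{thebibliography}{GGMR09}

\bibitem[AFM21]{AFM21} N. Angleitner, M. Faustmann, and J. M. Melenk, \emph{Approximating inverse FEM matrices on non-uniform meshes with $\mathcal H$-matrices}, Calcolo 58 (2021), Paper No. 31.

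\bibitem[Beb05]{Beb05} M. Bebendorf, \emph{Hierarchical LU decomposition-based preconditioners for BEM}, Computing 74 (2005), 225--247.

\bibitem[BPX90]{BPX90} J. H. Bramble, J. E. Pasciak, and J. Xu, \emph{Parallel multilevel preconditioners}, Math. Comp. 55 (1990), 1--22.

\bibitem[CT73]{CT73} J. M. Combes and L. Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys. 34 (1973), 251--270.

\bibitem[Djo06]{Djo06} J. Djoki\'c, \emph{Efficient update of hierarchical matrices in the case of adaptive discretisation schemes}, Ph.D. thesis, Universit\"at Leipzig, 2006.

\bibitem[Ewa21]{Ewa21} P. P. Ewald, \emph{Die Berechnung optischer und elektrostatischer Gitterpotentiale}, Ann. Phys. 369 (1921), 253--287.

\bibitem[FMP16]{FMP16} M. Faustmann, J. M. Melenk, and D. Praetorius, \emph{Existence of $\mathcal H$-matrix approximants to the inverses of BEM matrices: the simple-layer operator}, Math. Comp. 85 (2016), 119--152; arXiv:1311.5028.

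\bibitem[FMP17]{FMP17} M. Faustmann, J. M. Melenk, and D. Praetorius, \emph{Existence of $\mathcal H$-matrix approximants to the inverse of BEM matrices: the hyper-singular integral operator}, IMA J. Numer. Anal. 37 (2017); arXiv:1503.01943.

\bibitem[GBD98]{GBD98} D. Gines, G. Beylkin, and J. Dunn, \emph{LU factorization of non-standard forms and direct multiresolution solvers}, Appl. Comput. Harmon. Anal. 5 (1998), 156--201.

\bibitem[GGMR09]{GGMR09} L. Greengard, D. Gueyffier, P.-G. Martinsson, and V. Rokhlin, \emph{Fast direct solvers for integral equations in complex three-dimensional domains}, Acta Numer. 18 (2009), 243--275.

\bibitem[GH97]{GH97} M. J. Grote and T. Huckle, \emph{Parallel preconditioning with sparse approximate inverses}, SIAM J. Sci. Comput. 18 (1997), 838--853.

\bibitem[GR97]{GR97} L. Greengard and V. Rokhlin, \emph{A new version of the fast multipole method for the Laplace equation in three dimensions}, Acta Numer. 6 (1997), 229--269.

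\bibitem[Hac99]{Hac99} W. Hackbusch, \emph{A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I}, Computing 62 (1999), 89--108.

\bibitem[HN89]{HN89} W. Hackbusch and Z. P. Nowak, \emph{On the fast matrix multiplication in the boundary element method by panel clustering}, Numer. Math. 54 (1989), 463--491.

\bibitem[HY16]{HY16} K. L. Ho and L. Ying, \emph{Hierarchical interpolative factorization for elliptic operators: integral equations}, Comm. Pure Appl. Math. 69 (2016); arXiv:1307.2666.

\bibitem[JG25]{JG25} S. Jiang and L. Greengard, \emph{A dual-space multilevel kernel-splitting framework for discrete and continuous convolution}, Comm. Pure Appl. Math. 78 (2025).

\bibitem[MB96]{MB96} J. M. Melenk and I. Babu\v ska, \emph{The partition of unity finite element method: basic theory and applications}, Comput. Methods Appl. Mech. Engrg. 139 (1996), 289--314.

\bibitem[MDHY16]{MDHY16} V. Minden, A. Damle, K. L. Ho, and L. Ying, \emph{A technique for updating hierarchical skeletonization-based factorizations of integral operators}, Multiscale Model. Simul. 14 (2016); arXiv:1411.5706.

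\bibitem[MHDY17]{MHDY17} V. Minden, K. L. Ho, A. Damle, and L. Ying, \emph{A recursive skeletonization factorization based on strong admissibility}, Multiscale Model. Simul. 15 (2017); arXiv:1609.08130.

\bibitem[MO25]{MO25} P.-G. Martinsson and M. O'Neil, \emph{Fast direct solvers}, arXiv:2511.07773.

\bibitem[MR05]{MR05} P.-G. Martinsson and V. Rokhlin, \emph{A fast direct solver for boundary integral equations in two dimensions}, J. Comput. Phys. 205 (2005), 1--23.

\bibitem[Owh17]{Owh17} H. Owhadi, \emph{Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games}, SIAM Rev. 59 (2017), 99--149.

\bibitem[RD20]{RD20} J. P. Ryan and A. Damle, \emph{Parallel skeletonization for integral equations in evolving multiply-connected domains}, arXiv:2001.11619.

\bibitem[SGOR23]{SGOR23} D. Sushnikova, L. Greengard, M. O'Neil, and M. Rachh, \emph{FMM-LU: A fast direct solver for multiscale boundary integral equations in three dimensions}, Multiscale Model. Simul. 21 (2023); arXiv:2201.07325.

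\bibitem[SS11]{SS11} S. A. Sauter and C. Schwab, \emph{Boundary element methods}, Springer, Berlin, 2011.

\bibitem[ZG18]{ZG18} Y. Zhang and A. Gillman, \emph{A fast direct solver for boundary value problems on locally perturbed geometries}, J. Comput. Phys. 356 (2018); arXiv:1706.01414.

\bibitem[ZGV21]{ZGV21} Y. Zhang, A. Gillman, and S. Veerapaneni, \emph{A fast direct solver for integral equations on locally refined boundary discretizations and its application to multiphase flow simulations}, arXiv:2108.07205.

\end{thebibliography}

\end{document}
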